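\documentclass[envcountsect,envcountsame,runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{cite}

\newcommand{\defs}{\triangleq}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\semi}{\mathbin{;}}
\newcommand{\rc}[3]{[\,#1 \vdash #2 \mid #3\,]}
\newcommand{\NCSP}{\mathsf{NCSP}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Lang}{\mathsf{Lang}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\Skip}{\mathbf{Skip}}
\newcommand{\Miracle}{\mathbf{Miracle}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tp}{\mathrm{type}}
\newcommand{\gs}{g_{\bullet}}
\newcommand{\hs}{h_{\bullet}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\allowdisplaybreaks

\begin{document}
\title{Embedding Finite Kleene Algebras in \\ Reactive Contracts with Finite State is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Embedding Finite Kleene Algebras in Reactive Contracts}
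\institute{}

\maketitle

\begin{abstract}
  Reactive contracts form a weak Kleene algebra, and so share many laws with relational programs. We ask when a Kleene
  algebra of relations on a finite set is isomorphic to an algebra of contracts over a given state space. If the state
  space is infinite, it always is. We prove that the question is undecidable for every fixed non-empty finite state
  space and every fixed finite set of at least two events. It is likewise undecidable whether such an algebra of
  relations is isomorphic to a Kleene algebra of languages. Consequently, the Horn laws of these finite-state contracts
  have no finite basis, even if all Horn laws common to Kleene UTP theories are assumed. With a single event, we obtain
  undecidability for algebras given by operation tables. For languages, choice is the only obstacle: when just its
  order has to be preserved, a simple test decides the question.
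\end{abstract}

\section{Introduction}
\label{sec:intro}
Kleene algebra has two standard models. In the relational model a program changes a state, and in the language model it
produces a trace. The two satisfy the same equations~\cite{Kozen94}. A reactive program does both things, and
\emph{reactive contracts}~\cite{Contracts} describe it by combining the models within the Unifying Theories of
Programming (UTP)~\cite{HoareHe}.

Foster, Ye, Cavalcanti and Woodcock~\cite{Source} base a verification strategy on this combination. They single out the
\emph{Kleene UTP theories}, prove that each is a weak Kleene algebra, and use the resulting laws to calculate contracts.
Their theorem treats contracts simply as relations, and makes no use of the fact that traces are finite. It is natural
to try to improve it by adding the laws that are special to traces.

We can test such an improvement on finite examples. Take a Kleene algebra of relations on a finite set. It already obeys
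every Horn law shared by the Kleene UTP theories. Can its elements be replaced by contracts over a smaller state space,
in such a way that exactly the same equations hold between them? In other words, can its state be traded for traces?

In this paper we show that no algorithm answers this question. The result holds for each fixed non-empty finite state
space and each fixed finite set of at least two events, and also for plain languages (Theorem~\ref{thm:main}). It
follows that finitely many further Horn laws never close the gap between Kleene UTP theories and these contracts
(Theorem~\ref{thm:basis}). It also follows that the words needed in a representation by languages have no computable
length bound (Theorem~\ref{thm:length}). Two of the hypotheses are essential. With an infinite state space the answer
is always yes, and for languages the question is easy once choice is replaced by its order (Theorem~\ref{thm:order}).
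With one event, we prove undecidability for finite commutative algebras given by tables (Theorem~\ref{thm:unary}).

The difficulty is that a computation of unknown length must be captured by a finite algebra, and that this algebra must
be written down in advance together with a relational representation. We arrange that the algebra records only the paths
of length at most five in a labelled graph. After suitable additions, a cycle and a halting computation then give the
same algebra. The cycle supplies the relations, and the computation, if it halts, supplies the traces. Conversely, a
Horn law forces any representation by traces to follow the computation to its end.

The argument is arranged as follows. \S\ref{sec:prelim} fixes the models. \S\ref{sec:law} turns a non-halting machine
into a law of contracts. \S\ref{sec:diagrams} constructs the two graphs, and \S\ref{sec:link} converts graphs into
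Kleene algebras. \S\ref{sec:main} assembles the main results. \S\ref{sec:limits} treats a single event and the removal
of choice. \S\ref{sec:concl} discusses earlier work and what remains open.

\section{Preliminaries}
\label{sec:prelim}
\textbf{Kleene Algebras.} A \emph{weak Kleene algebra} $(A,+,0,\cdot,1,{}^\star)$ satisfies the axioms of Kleene algebra
(KA)~\cite{Kozen94}, except possibly $x \cdot 0 = 0$. We write $x \le y$ for $x + y = y$. An \emph{embedding} is an
injective map that preserves all five operations. A \emph{Horn law} is an implication from finitely many equations to an
equation; subalgebras inherit Horn laws. In a finite KA, $x^\star$ is the sum of the powers of $x$, so a bijection
between finite KAs that preserves $+$, $0$, $\cdot$ and $1$ is an isomorphism.

We write $\Lang(E)$ for the KA of all languages over $E$. We write $\Rel(X)$ for the KA of all relations on $X$, with
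union, the empty relation, composition, the identity $\id$, and reflexive transitive closure. A \emph{finite relational
KA} is a subalgebra of $\Rel(X)$ for a non-empty finite set $X$. As an input to an algorithm, it is given by listing its
relations.

\begin{example}
  The relations $\emptyset$, $\id$ and $\le$ on $\{0,1\}$ form a KA, which embeds in $\Lang(E)$, for non-empty $E$, as
  $\emptyset$, $\{\varepsilon\}$ and $E^*$. The KA generated by the transposition of $0$ and $1$ embeds in no
  $\Lang(E)$, since $LL = \{\varepsilon\}$ implies $L = \{\varepsilon\}$. \qed
\end{example}

\noindent\textbf{Reactive Contracts.} Fix a set $E$ of events and a non-empty state space $\Sigma$. We write
$\NCSP(E,\Sigma)$ for the stateful failures-divergences contracts of~\cite[\S4]{Source}. A contract $\rc{P_1}{P_2}{P_3}$
has a precondition, a pericondition and a postcondition. We need only the following facts from~\cite[\S\S2--4]{Source}.
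\begin{enumerate}
\item Every Kleene UTP theory is a weak KA. Both $\Rel(X)$ and $\NCSP(E,\Sigma)$ are such theories, and the operations
  of the latter are $\sqcap$, $\Miracle$, $\semi$, $\Skip$ and ${}^\star$.
\item A contract is a relation between observations $(tr,ok,wait,st,\mathit{ref})$, where $tr \in E^*$, $ok$ and $wait$
  are Boolean, $st \in \Sigma$, and $\mathit{ref} \subseteq E$. The initial trace is always a prefix of the final trace.
  Choice is union, and $\semi$ is relational composition.
\item For a predicate $R$ on the initial state $st$, the added trace $tt$ and the final state $st'$, let
  $\langle R \rangle \defs \rc{\mathbf{true}_r}{\mathbf{false}}{R}$. The map $R \mapsto \langle R \rangle$ is injective,
  and it preserves choice, composition and star. It sends $\mathbf{false}$ to $\Miracle$, and
  $tt = \varepsilon \land st' = st$ to $\Skip$.
\end{enumerate}
The third fact places both standard models inside the contracts.

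\begin{theorem} \label{thm:basic}
  $\Lang(E)$ embeds in $\NCSP(E,\Sigma)$. If $\Sigma$ is infinite, so does every finite relational KA.
\end{theorem}
\begin{proof}
  Send a language $L$ to $\langle tt \in L \land st' = st \rangle$. If $\Sigma$ is infinite and $X$ is finite and
  non-empty, identify $\Sigma$ with $X \times \Sigma$. Send $R \in \Rel(X)$ to the contract $\langle R' \rangle$, where
  $R'$ applies $R$ to the first component, keeps the second, and has $tt = \varepsilon$. \qed
\end{proof}

\noindent\textbf{Trace Relations.} A \emph{trace relation} on $E^* \times F$ is a relation that relates $(w,s)$ to
$(w',s')$ only if $w$ is a prefix of $w'$. We call $|F|$ its \emph{width}, and write $|y|$ for the length of the trace
in an observation $y$. If $E$ and $\Sigma$ are finite, contracts are trace relations of width $4\,|\Sigma|\,2^{|E|}$.
For any $E$, we can view a language $L$ as the trace relation $\{(w,ww') \mid w \in E^*,\, w' \in L\}$ of width $1$;
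this is injective and respects choice and composition. Our negative results use nothing else about either model.

\section{A Law for Non-Termination}
\label{sec:law}
In this section we associate a star-free Horn law with each Turing machine. When the machine does not halt, the law
holds for trace relations of bounded width.

Our machines $M$ are deterministic, with tape squares $0,1,2,\ldots$, of which only square $0$ carries a permanent
mark. They start on square $0$ of a blank tape, make at least one step, and can halt only on square $0$. The halting
problem for such machines is undecidable. Throughout, $N \in \{1,2,\ldots,\infty\}$ is the running time of $M$. We first
lay out the computation on a grid.

\begin{definition}[Grid Programs]
  A grid program has a finite set $Q$ of facts, two distinguished facts $q_0$ and $r$, and finitely many rules
  $(P,(a,a'),q)$, where $\emptyset \ne P \subseteq Q$, $q \in Q$, and $(a,a') \in \{(0,0),(1,0),(0,1)\}$. Derivability
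  at cells of $\nat^2$ is defined inductively. The fact $q_0$ is derivable at $(0,0)$. For each rule, if all facts in
  $P$ are derivable at $(i,j)$, then $q$ is derivable at $(i+a,j+a')$.
\end{definition}

\begin{theorem} \label{thm:grid}
  From $M$ we can compute a grid program in which $r$ is derivable at $(n,n)$ if, and only if, $n < N$.
\end{theorem}
\begin{proof}
  Let $\sigma_{n,s}$ be the content of square $s$ at time $n$, including the control state if the head is there. A
  halted configuration is repeated for ever. There are finite tables $\tau$ and $\tau_0$ such that
  $\sigma_{n+1,s} = \tau(\sigma_{n,s-1},\sigma_{n,s},\sigma_{n,s+1})$ for $s \ge 1$, and
  $\sigma_{n+1,0} = \tau_0(\sigma_{n,0},\sigma_{n,1})$. The facts are $q_0$, $r$, $\beta$, and $\sigma^{\delta}$ for
  each content $\sigma$ and each $\delta \in \{0,1,2\} \times \{0,1\}$. The rules, whose shift is $(0,0)$ unless stated,
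  are these.
  \begin{itemize}
  \item $q_0$ gives $\sigma_{0,0}^{(0,0)}$. Each of $q_0$ and $\beta$ gives $\beta$ with shift $(1,0)$, and $\beta$
    gives $\mathit{blank}^{(0,0)}$.
  \item $\sigma^{\delta}$ gives $\sigma^{\delta+\delta'}$ with shift $\delta' \in \{(1,0),(0,1)\}$, if $\delta+\delta'$
    is in range.
  \item $\sigma_1^{(2,1)}$, $\sigma_2^{(1,1)}$ and $\sigma_3^{(0,1)}$ together give
    $\tau(\sigma_1,\sigma_2,\sigma_3)^{(0,0)}$.
  \item If $\sigma_2$ is marked, $\sigma_2^{(1,1)}$ and $\sigma_3^{(0,1)}$ together give
    $\tau_0(\sigma_2,\sigma_3)^{(0,0)}$.
  \item $\sigma^{(0,0)}$ gives $r$, if $\sigma$ contains no halting state.
  \end{itemize}
  Thus $\sigma^\delta$ is derivable at a cell $y$ exactly when $\sigma^{(0,0)}$ is derivable at $y - \delta$. By
  induction on $j$, the fact $\sigma^{(0,0)}$ is derivable at $(i,j)$ exactly when $i \ge j$ and
  $\sigma = \sigma_{j,i-j}$. So cell $(n,n)$ holds square $0$ at time $n$, and the claim follows. \qed
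\end{proof}

We fix this grid program and an integer $p \ge 19$. The indices $c$ and $c'$, which we call \emph{colours}, range over
$\Zp$. Integers used as colours are read modulo $p$.

\begin{definition}[The Law of a Machine] \label{def:law}
  The law $\Lambda(M,p)$ has the variables $b$, $e$, $f$, $\gs$, $\hs$, $g_c$, $h_c$, $t_c$, $k_c$, $k'_c$,
  $\ell^{c,c'}$, and $m_q^{c,c'}$ for $q \in Q$. Its conclusion is $\gs\, t_0\, \hs \le b$. Its hypotheses, for all
  colours and all rules $(P,(a,a'),q)$, are
  \begin{gather}
    \gs \le g_0 \qquad \hs \le h_0 \qquad \gs\, m_{q_0}^{0,0}\, \hs \le b \label{h:start} \\
    t_c \le e\, t_{c+1}\, f + m_r^{c,c} + \ell^{c,c} \label{h:step} \\
    g_c\, e \le g_{c+1} + k_c \qquad k_c\, t_{c+1}\, f\, h_c \le b \label{h:left} \\
    f\, h_c \le h_{c+1} + k'_c \qquad g_c\, e\, t_{c+1}\, k'_c \le b \label{h:right} \\
    e^{a}\, m_q^{c+a,\,c'+a'} f^{a'} \le \textstyle\sum_{q' \in P} m_{q'}^{c,c'} + \ell^{c,c'} \label{h:rule} \\
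    g_c\, \ell^{c,c'}\, h_{c'} \le b \label{h:slack} \\
    g_c\, t_{c'}\, h_{c'} \le b \quad \text{for } c \ne c' \label{h:colour}
  \end{gather}
  where a factor $e^0$ or $f^0$ is omitted.
\end{definition}

\noindent Hypothesis~\eqref{h:step} splits a $t$-step into a smaller one between an $e$-step and an $f$-step. Repeating
it produces two chains of observations, whose pairs serve as grid cells. The variable $m_q$ expresses that $q$ is
absent, so \eqref{h:rule} is a grid rule in contrapositive form. The variables $k$, $k'$ and $\ell$ provide slack, which
will let us refute the law in an algebra of bounded size. The hypotheses that mention $b$ make this slack unavailable
along the two chains.

\begin{theorem}[Trace Consumption] \label{thm:sound}
  Suppose that trace relations on $E^* \times F$, with $|F| < p$, satisfy the hypotheses of $\Lambda(M,p)$, and that
  $(x,z) \in \gs\, t_0\, \hs \setminus b$. Then $M$ halts, and $|z| - |x| \ge \lfloor N/p \rfloor$. In particular, if
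  $M$ does not halt then $\Lambda(M,p)$ is valid for trace relations of width less than $p$.
\end{theorem}
\begin{proof}
  For each finite $n \le N$ we construct observations $u_0,\ldots,u_n$ and $v_0,\ldots,v_n$ such that $(x,u_0) \in \gs$,
  $(v_0,z) \in \hs$, and
  \begin{align*}
    &(x,u_i) \in g_i, \quad (u_i,v_i) \in t_i, \quad (v_i,z) \in h_i && \text{for } i \le n, \\
    &(u_i,u_{i+1}) \in e, \quad (v_{i+1},v_i) \in f && \text{for } i < n.
  \end{align*}
  For $n = 0$ they exist by the choice of $(x,z)$ and \eqref{h:start}. Suppose that they exist for some $n < N$. Since
  $(x,z) \notin b$, hypothesis~\eqref{h:slack} gives $(u_i,v_j) \notin \ell^{i,j}$ for all $i,j \le n$.

  We claim that $(u_i,v_j) \notin m_q^{i,j}$ whenever $i,j \le n$ and $q$ is derivable at $(i,j)$. We use induction on
  the derivation. For $q_0$ at $(0,0)$, apply \eqref{h:start}. Now let a rule $(P,(a,a'),q)$ be applied at $(i,j)$. If
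  $(u_{i+a},v_{j+a'})$ were in $m_q^{i+a,\,j+a'}$, then $(u_i,v_j)$ would lie in the left-hand side of \eqref{h:rule}.
  By the induction hypothesis and the previous paragraph, it lies in no summand on the right. This proves the claim.

  As $n < N$, the fact $r$ is derivable at $(n,n)$. So \eqref{h:step} puts $(u_n,v_n)$ in $e\, t_{n+1}\, f$, and we take
  $u_{n+1}$ and $v_{n+1}$ to be the intermediate observations. By \eqref{h:left}, the pair $(x,u_{n+1})$ lies in
  $g_{n+1}$ or in $k_n$. The second case would give $(x,z) \in k_n\, t_{n+1}\, f\, h_n \subseteq b$, so the first holds.
  In the same way, \eqref{h:right} gives $(v_{n+1},z) \in h_{n+1}$. The construction is complete.

  If $u_i = u_j$ then $(x,z) \in g_i\, t_j\, h_j$, so $i \equiv j \pmod p$ by \eqref{h:colour}. Any $p$ consecutive
  observations $u_i$ are therefore distinct, and since $|F| < p$ they do not all have the same trace. Each trace in the
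  sequence $x,u_0,\ldots,u_n,v_n,z$ is a prefix of the next. Hence $|z| - |x| \ge \lfloor n/p \rfloor$ for every finite
  $n \le N$, and so $N$ is finite. \qed
\end{proof}

\section{Diagrams and Locality}
\label{sec:diagrams}
Here we describe labelled graphs from which counterexamples to $\Lambda(M,p)$ will be built. One is cyclic and can be
computed from $M$. The other is acyclic and exists when $M$ halts. We show that short paths cannot tell them apart.

\begin{definition}[Diagrams]
  A diagram is a finite set of vertices with a binary relation, the set of its edges, for each label below. There are
  two special vertices $x$ and $z$, and every other vertex belongs to exactly one of the classes $U_c$ and $V_c$. Edges
  are permitted only as follows.
  \begin{align*}
    \gs &: x \to U_0 & g_c &: x \to U_c & e &: U_c \to U_{c+1} \\
    t_c &: U_c \to V_c & m_q^{c,c'} &: U_c \to V_{c'} & d &: U_c \to V_{c'} \\
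    \hs &: V_0 \to z & h_c &: V_c \to z & f &: V_{c+1} \to V_c
  \end{align*}
  One further label, $o$, has no edges. A diagram is \emph{lawful} if, for all colours and all rules $(P,(a,a'),q)$, the
  following hold.
  \begin{description}
  \item[\textnormal{(D1)}] $\gs \subseteq g_0$, \ $\hs \subseteq h_0$, \ $g_c\, e \subseteq g_{c+1}$, \ and
    $f\, h_c \subseteq h_{c+1}$.
  \item[\textnormal{(D2)}] $t_c \subseteq e\, t_{c+1}\, f \cup m_r^{c,c} \cup d$.
  \item[\textnormal{(D3)}] $e^a\, m_q^{c+a,\,c'+a'} f^{a'} \subseteq \bigcup_{q' \in P} m_{q'}^{c,c'}$.
  \item[\textnormal{(D4)}] No path is labelled $\gs\, m_{q_0}^{0,0}\, \hs$ or $g_c\, d\, h_{c'}$.
  \end{description}
\end{definition}

\noindent We call the $t$-, $m$- and $d$-edges \emph{crossings}. A path contains at most one crossing, and a path from
$x$ to $z$ contains exactly one. The length of any cycle is a multiple of $p$. So a \emph{small} diagram, meaning one
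with at most $18$ vertices, is acyclic.

We write $\tp_G(y,y')$ for the set of labels of paths of length at most $5$ from $y$ to $y'$ in $G$, empty paths
included. The pair $(x,z)$ is the \emph{root}, and the members of its type are the \emph{root words}.

\begin{example} \label{ex:CD}
  The \emph{cycle} $C$ has one vertex $u_i \in U_i$ and one vertex $v_i \in V_i$ for each $i \in \Zp$. Its edges are
  $x \xrightarrow{\gs} u_0$, \ $v_0 \xrightarrow{\hs} z$, and
  $$x \xrightarrow{g_i} u_i \xrightarrow{t_i} v_i \xrightarrow{h_i} z \qquad\quad
    u_i \xrightarrow{e} u_{i+1} \qquad\quad v_{i+1} \xrightarrow{f} v_i.$$
  It satisfies (D1) and (D2) by inspection, and (D3) and (D4) because it has no $m$- or $d$-edges.

  If $M$ halts, the \emph{run} $D$ has vertices $u_i \in U_i$ and $v_i \in V_i$ for the integers $0 \le i \le N$. It has
  those edges in the list above whose indices are in range. It also has an edge $m_q^{i,j}$ from $u_i$ to $v_j$ whenever
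  $q$ is \emph{not} derivable at $(i,j)$. It is acyclic and satisfies (D1). For (D2), the last $t$-edge is covered by
  $m_r^{N,N}$, by Theorem~\ref{thm:grid}. Conditions (D3) and (D4) follow from the definition of derivability. So $D$ is
  lawful. \qed
\end{example}

By (D2), a $t$-edge starts a chain of further $t$-edges. A $d$-edge ends the chain at once, but (D4) forbids this
between $x$ and $z$. Away from the root, we can use a $d$-edge to cut the chain at a distance that no type records.

\begin{theorem}[Locality] \label{thm:local}
  Let $G$ be lawful and $\mu \in \tp_G(y,y')$. Suppose that $\mu$ contains no $t$-label, or that $(y,y')$ is not the
  root. Then there is a small lawful diagram $H$, on a subset of the vertices of $G$ that includes $x$, $z$, $y$ and
  $y'$, with
  $$\mu \in \tp_H(y,y') \subseteq \tp_G(y,y').$$
\end{theorem}
\begin{proof}
  Fix a path $\gamma$ from $y$ to $y'$ with label $\mu$. Conditions (D1), (D3) and (D4) survive passing to an induced
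  subdiagram, deleting $t$-edges, and deleting all edges at $x$ or at $z$. If $\gamma$ has no $t$-edge, let $H$ be
  induced by $x$, $z$ and the vertices of $\gamma$, with all $t$-edges deleted. Then (D2) is vacuous and we are done.

  Otherwise $\gamma$ has an edge $t_c$ from some $u_0$ to some $v_0$. While $i < 5$ and $(u_i,v_i)$ lies in
  $e\, t_{c+i+1}\, f$, choose intermediate vertices $u_{i+1}$ and $v_{i+1}$. Take the subdiagram induced by $x$, $z$,
  the vertices of $\gamma$, and the chosen vertices. It has at most $2 + 6 + 10 = 18$ vertices. We obtain $H$ from it in
  three steps.
  \begin{enumerate}
  \item Delete all $t$-edges except those from $u_i$ to $v_i$.
  \item If $y' \ne z$, delete all edges at $z$. If $y' = z$, then $y \ne x$; delete all edges at $x$.
  \item If the chain reaches $i = 5$, add a $d$-edge from $u_5$ to $v_5$.
  \end{enumerate}
  The path $\gamma$ is retained. Every $t$-edge but the last satisfies (D2) through the next one. The last has the new
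  $d$-edge beside it or, if the chain stopped early, an $m_r$- or $d$-edge inherited from $G$. The new edge does not
  affect (D1) or (D3), and (D4) holds because no path leads from $x$ to $z$. So $H$ is lawful.

  It remains to show that no path of length at most $5$ from $y$ to $y'$ uses the new edge. If $y' \ne z$, then
  $y' \in V_{c-j}$ for some $0 \le j \le 4$, whereas $v_5 \in V_{c+5}$. A path from $v_5$ to $y'$ has length congruent
  to $5 + j$ modulo $p$, and hence at least $5$. If $y' = z$, then $y \in U_{c-j}$ for some $0 \le j \le 4$, and a path
  from $y$ to $u_5$ has length at least $5$ for the same reason. With the new edge, the length is at least $6$. \qed
\end{proof}

The \emph{gluing} $G \vee G'$ is the disjoint union of two diagrams with their vertices $x$ identified and their vertices
$z$ identified. As $x$ is a source and $z$ is a sink, every path lies in one part. Gluing therefore preserves
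lawfulness, acyclicity, and the type of each pair in either part other than the root. The root words of $G \vee G'$ are
those of $G$ together with those of $G'$.

Let $S$ be the gluing of all small lawful diagrams, one from each isomorphism class. It is finite, lawful, acyclic, and
computable from $M$ and $p$. Since diagrams without edges are lawful, it has at least two isolated vertices.

A \emph{polynomial} $\pi$ is a finite set of words over the labels, written as a sum. Its degree is the greatest length
of its words, or $-1$ if it is empty. For $\deg \pi \le 5$, let $\sem{\pi}_G$ be the set of pairs whose type contains a
subsequence of some word of $\pi$. Equivalently, we evaluate $\pi$ after adding the identity to every edge relation.

\begin{theorem}[Indistinguishability] \label{thm:indist}
  If $M$ halts then, for all polynomials $\pi$ and $\pi'$ of degree at most $5$,
  $$\sem{\pi}_{C \vee S} \subseteq \sem{\pi'}_{C \vee S} \iff \sem{\pi}_{D \vee S} \subseteq \sem{\pi'}_{D \vee S}.$$
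\end{theorem}
\begin{proof}
  We first show that the two diagrams have the same root words. Let $\mu$ be a root word of either. There are three
  cases.
  \begin{itemize}
  \item If $\mu$ has no $t$-label, it is a root word of $S$ by Theorem~\ref{thm:local}.
  \item Suppose that $\mu$ has a $t$-label, but not both $\gs$ and $\hs$. Take a single path from $x$ to $z$ labelled
    $\mu$, and add all permitted $g_c$-, $h_c$- and $m$-edges between its vertices. These edges ensure (D1)--(D3).
    Condition (D4) holds because $d$ is empty, and so is one of $\gs$ and $\hs$. So $\mu$ is again a root word of $S$.
  \item Otherwise $\mu = \gs\, e^i\, t_c\, f^j\, \hs$ with $i + j \le 2$ and $i \equiv c \equiv j$. Then $\mu$ is
    $\gs\, t_0\, \hs$ or $\gs\, e\, t_1\, f\, \hs$. Since $N \ge 1$, both are root words of $C$ and of $D$.
  \end{itemize}
  Now let $G$ and $G'$ be the two diagrams, in either order, and assume the inclusion for $G'$. Let
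  $(y,y') \in \sem{\pi}_G$, as witnessed by $\mu \in \tp_G(y,y')$. There is a pair in $G'$ whose type contains $\mu$ and
  is contained in $\tp_G(y,y')$. If $(y,y')$ is the root we take the root, and otherwise Theorem~\ref{thm:local}
  provides such a pair in $S$. This pair is in $\sem{\pi}_{G'}$, and so in $\sem{\pi'}_{G'}$. The inclusion of types
  gives $(y,y') \in \sem{\pi'}_G$. \qed
\end{proof}

\section{Linking Diagrams and Kleene Algebra}
\label{sec:link}
We next turn a diagram into a finite relational KA that depends only on the inclusions in Theorem~\ref{thm:indist}. To
hide long paths, we pad the edge relations so that all products of six of them coincide.

\begin{definition}[Padding] \label{def:pad}
  Let $G$ be a diagram with vertices numbered $0,\ldots,n-1$, and let $X \defs \{0,\ldots,6n-1\}$. Let $\top$ be
  $X \times X$. If every edge increases the vertex number, we also allow $\top$ to be the order $\le$ on $X$. For each
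  label $a$, define
  \begin{align*}
    \widehat{a} ~\defs~ \id ~&\cup~ \{(i,j) \in \top \mid j - i \equiv 1 \!\!\pmod 6\} \\
                             &\cup~ \{(6y+s,\,6y'+s) \mid y \xrightarrow{a} y',\ 0 \le s < 6\}.
  \end{align*}
  Extend this to words by composition and to polynomials by union. Let $A(G,\top)$ be the set of all relations
  $\widehat{\pi}$.
\end{definition}

\noindent This set contains $\emptyset$ and $\id$, and is closed under union and composition. As $X$ is finite, it is
also closed under star. So it is a finite relational KA.

\begin{theorem} \label{thm:pad}
  Let $G$ have two isolated vertices. For either choice of $\top$, we have $\widehat{\pi} \subseteq \widehat{\pi'}$ if,
  and only if, either $\deg \pi' \ge 6$, or else $\deg \pi \le \deg \pi' \le 5$ and
  $\sem{\pi}_G \subseteq \sem{\pi'}_G$.
\end{theorem}
\begin{proof}
  We claim that $\widehat{\mu} = \top$ for words with $|\mu| \ge 6$, and that for $|\mu| \le 5$,
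  \begin{align*}
    \widehat{\mu} ~=~ &\{(6y+s,\,6y'+s) \mid (y,y') \in \sem{\mu}_G,\ 0 \le s < 6\} \\
                      &\cup~ \{(i,j) \in \top \mid 1 \le (j-i) \bmod 6 \le |\mu|\}.
  \end{align*}
  Every step of a relation $\widehat{a}$ lies in the preorder $\top$, and adds $0$ or $1$ modulo $6$. Conversely, let
  $(i,j) \in \top$ with $i \ne j$ and $j - i \equiv \rho$, where $1 \le \rho \le 6$. Then $\rho$ steps that each add $1$
  modulo $6$ lead from $i$ to $j$, whatever the labels. In the ordered case we use $i, i+1, \ldots, i+\rho-1, j$, and in
  the other case any points with the right residues. Surplus factors use $\id$. This settles $|\mu| \ge 6$, and also the
  non-zero residues when $|\mu| \le 5$. Finally, at most five steps add up to $0$ modulo $6$ only if each is an identity
  step or a copy of an edge. This gives the first set, and proves the claim.

  The theorem follows at once if $\deg \pi' \ge 6$, or if $\deg \pi \le \deg \pi' \le 5$. In the remaining case,
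  $\deg \pi > \deg \pi'$ and $\deg \pi' \le 5$. If $\deg \pi' \le 4$, then $(0, \deg \pi' + 1)$ lies in
  $\widehat{\pi} \setminus \widehat{\pi'}$. If $\deg \pi' = 5$, then $(6y,6y')$ does, for isolated vertices $y < y'$.
  \qed
\end{proof}

The padding creates unwanted pairs, and these are absorbed by the slack variables of Definition~\ref{def:law}.

\begin{theorem} \label{thm:refute}
  Let $A(M,p) \defs A(C \vee S,\, X \times X)$. The law $\Lambda(M,p)$ fails in $A(M,p)$, whether or not $M$ halts.
\end{theorem}
\begin{proof}
  We assign a polynomial $\pi$, and so the relation $\widehat{\pi}$, to each variable. A variable that is also a label
  is assigned that label. We put
  $$k_c \defs g_c + e + oo \qquad\qquad k'_c \defs h_c + f + oo$$
  $$\ell^{c,c'} \defs d + e + f + oo + \textstyle\sum_{q \in Q} \sum_{(i,j) \in \Zp^2 \setminus \{(c,c')\}} m_q^{i,j},$$
  and let $b$ be the sum of all words $\mu$ with $|\mu| \le 5$ and $(x,z) \notin \sem{\mu}_{C \vee S}$.

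  Consider the hypotheses that do not mention $b$. In each, the degree on the left is at most that on the right, which
  is at most $3$. By Theorem~\ref{thm:pad} we need only compare the relations $\sem{\cdot}$. Paths labelled by the whole
  left-hand word are covered by (D1)--(D3). Its non-empty proper subsequences are summands of $k_c$, $k'_c$ or
  $\ell^{c,c'}$, and the identity is contained in every right-hand side. So these hypotheses hold.

  In the other hypotheses, each word on the left has length at most $5$. We show that it is a summand of $b$, that is,
  that none of its subsequences is a root word. A root word has a $g$-label, a crossing and an $h$-label. The only words
  on the left that have all three are
  \begin{gather*}
    \gs\, m_{q_0}^{0,0}\, \hs \qquad g_c\, d\, h_{c'} \qquad g_c\, t_{c+1}\, f\, h_c \qquad g_c\, e\, t_{c+1}\, h_c \\
    g_c\, m_q^{i,j}\, h_{c'} ~\text{ with } (i,j) \ne (c,c') \qquad\quad g_c\, t_{c'}\, h_{c'} ~\text{ with } c \ne c'.
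  \end{gather*}
  The first two are excluded by (D4). In each of the others, the crossing is adjacent to a $g$- or $h$-label of the
  wrong colour.

  Finally, $(x,z)$ lies in $\sem{\gs\, t_0\, \hs}$ but not in $\sem{b}$. By Theorem~\ref{thm:pad} the conclusion fails.
  \qed
\end{proof}

An acyclic diagram gives triangular relations, and these can be represented by traces. Let $\Tri_n$ be the KA consisting
of $\emptyset$ and all reflexive relations on $\{0,\ldots,n\}$ that are contained in $\le$.

\begin{theorem} \label{thm:tri}
  $\Tri_n$ embeds in the KA of regular languages over two letters.
\end{theorem}
\begin{proof}
  We first use distinct letters $a_1,\ldots,a_n$. Put $w_{i,j} \defs a_{i+1} \cdots a_j$ for $i \le j$, and let $I$ be
  the set of words that are not factors of $w_{0,n}$. Define $L_\emptyset \defs \emptyset$,
  $L_{\id} \defs \{\varepsilon\}$, and $L_R \defs I \cup \{w_{i,j} \mid (i,j) \in R\}$ for every other $R$. These
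  languages are regular. A non-empty factor determines its two indices, so for $R \ne \emptyset$ we have
  $w_{i,j} \in L_R$ exactly when $(i,j) \in R$. The map is therefore injective, and it preserves unions.

  Products with $\emptyset$ or $\id$ are preserved trivially. For other $R$ and $R'$, both $L_R L_{R'}$ and
  $L_{R \semi R'}$ contain $I$. The factorisations of $w_{i,j}$ into two words are $w_{i,s}\, w_{s,j}$ for
  $i \le s \le j$, so the two languages also agree outside $I$. The powers of a reflexive $R$ increase to $R^\star$,
  which gives $L_R^* = L_{R^\star}$; the same equation is clear for $R = \emptyset$. Finally, we apply the injective
  monoid homomorphism $a_i \mapsto \mathtt{0}^i \mathtt{1}$. \qed
\end{proof}

\section{Undecidability for Reactive Contracts}
\label{sec:main}
The preceding sections combine into a single reduction from the halting problem.

\begin{theorem}[Reduction] \label{thm:reduction}
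  The finite relational KA $A(M,p)$ is computable from $M$ and $p \ge 19$, and has the following properties.
  \begin{enumerate}
  \item If $M$ halts, it embeds in the KA of regular languages over two letters.
  \item If $M$ does not halt, then for all $E$ and all $F$ with $|F| < p$, no injective map from $A(M,p)$ to the trace
    relations on $E^* \times F$ preserves choice and composition.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The diagrams $C$ and $S$ are computable, and hence so is $A(M,p)$. If $M$ halts, number the acyclic diagram $D \vee S$
  so that all edges increase. By Theorems~\ref{thm:indist} and~\ref{thm:pad}, the same inclusions
  $\widehat{\pi} \subseteq \widehat{\pi'}$ hold in $A(M,p)$ and in $A(D \vee S, \le)$. Matching the two values of each
  polynomial is therefore a bijection that preserves $+$, $0$, $\cdot$ and $1$, and so an isomorphism. The second
  algebra is a subalgebra of some $\Tri_n$, and Theorem~\ref{thm:tri} applies.

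  A map as in the second statement preserves and reflects $\le$. It would carry the counterexample of
  Theorem~\ref{thm:refute} to trace relations, and then $M$ would halt by Theorem~\ref{thm:sound}. \qed
\end{proof}

\begin{theorem}[Undecidability] \label{thm:main}
  Fix a finite set $E$ of at least two events and a non-empty finite state space $\Sigma$. It is undecidable whether a
  given finite relational KA embeds in $\NCSP(E,\Sigma)$. It is also undecidable whether it embeds in $\Lang(E)$, in the
  regular languages over $E$, or in the languages over some alphabet.
\end{theorem}
\begin{proof}
  Fix $p \ge 19$ greater than $4\,|\Sigma|\,2^{|E|}$. By Theorems~\ref{thm:basic} and~\ref{thm:reduction}, each of the
  four questions has a positive answer for $A(M,p)$ exactly when $M$ halts. \qed
\end{proof}

\noindent By Theorem~\ref{thm:basic}, finiteness of $\Sigma$ cannot be dropped. The embedding in that theorem uses
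contracts with a false pericondition, but this is needed only to represent $0$. A non-empty language $L$ can instead be
sent to the ordinary stateless process $\bigsqcap_{w \in L} \mathbf{Do}(w)$, where $\mathbf{Do}(w)$ performs the events
of $w$ in turn. This map is injective and preserves choice, composition, star and $\Skip$. The counterexample in
Theorem~\ref{thm:refute} does not use $0$. So it is equally undecidable whether the non-zero elements of $A(M,p)$ can be
represented by such processes.

We can now say how far the laws of Kleene UTP theories are from describing contracts with finite state.

\begin{theorem}[No Finite Relative Basis] \label{thm:basis}
  Let $E$ and $\Sigma$ be as in Theorem~\ref{thm:main}, and let $\Gamma$ be a finite set of Horn laws valid in
  $\NCSP(E,\Sigma)$. Some Horn law that uses only choice and composition is valid in $\NCSP(E,\Sigma)$, but does not
  follow from $\Gamma$ together with all Horn laws valid in every Kleene UTP theory.
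\end{theorem}
\begin{proof}
  Take $p$ as in the previous proof. If $M$ halts, then $A(M,p)$ embeds in $\NCSP(E,\Sigma)$ and so satisfies $\Gamma$.
  Whether a finite algebra satisfies $\Gamma$ is decidable, and halting is not. Hence $A(M,p)$ satisfies $\Gamma$ for
  some non-halting $M$. As a subalgebra of $\Rel(X)$, it also satisfies every Horn law valid in all Kleene UTP theories.
  Yet it refutes $\Lambda(M,p)$, which is valid in $\NCSP(E,\Sigma)$ by Theorem~\ref{thm:sound}. \qed
\end{proof}

Even when state can be traded for traces, the traces may have to be very long.

\begin{theorem}[Trace Length] \label{thm:length}
  There is no computable function $\varphi$ with the following property: whenever a KA of relations on $n$ points embeds
  in languages, it has such an embedding in which any two distinct images differ on a word of length at most
  $\varphi(n)$.
\end{theorem}
\begin{proof}
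  Let $M$ halt, and let $A(M,19)$ have $n$ points. Under any embedding in languages, Theorem~\ref{thm:sound} shows that
  the images of the distinct elements $b$ and $b + \gs\, t_0\, \hs$ differ only on words of length at least
  $\lfloor N/19 \rfloor$. So $N < 19\,(\varphi(n) + 1)$. As $n$ is computable from $M$, this bound would decide halting.
  \qed
\end{proof}

\section{Single Events and the Role of Choice}
\label{sec:limits}
In this section we examine two further hypotheses of Theorem~\ref{thm:main}. We first reduce the number of events to
one. A language is then a set of natural numbers, and composition is the sumset
$Y \oplus Y' \defs \{i + j \mid i \in Y,\, j \in Y'\}$. The law $\Lambda(M,p)$ still serves, but now the input algebra
is given abstractly.

\begin{theorem}[One Event] \label{thm:unary}
  It is undecidable whether a finite commutative KA, given by its operation tables, embeds in the subsets of $\nat$
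  under union and sumset. The same holds for embedding in $\NCSP(E,\Sigma)$, for any fixed non-empty finite $E$ and
  $\Sigma$.
\end{theorem}
\begin{proof}
  Fix $p \ge 19$ greater than the width of the target, and let $\Lambda(M,p)$ have $\nu$ variables. We show that if $M$
  halts, then $\Lambda(M,p)$ fails in a KA of subsets of $\nat$ with at most $2^{(\nu+1)^5+1}$ elements. This suffices.
  We can list the commutative KAs within this bound that refute the law. By Theorems~\ref{thm:basic}
  and~\ref{thm:sound}, one of them embeds in the target exactly when $M$ halts.

  Let $B \defs N + 4$ and $Z \defs 2B^2$. For $-1 \le i,j \le N+1$ put
  $$u_i \defs i + 2 \qquad v_j \defs B(j+2) \qquad w_{i,j} \defs Z - u_i - v_j.$$
  Assign $\nat \setminus \{Z\}$ to $b$. Assign to every other variable the set consisting of $0$ and the numbers below,
  where now $0 \le i,j \le N$ and congruences are modulo $p$.
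  \begin{center}
  \begin{tabular}{l@{\ :\ \ }l@{\qquad}l@{\ :\ \ }l}
    $e$ & $1$ & $f$ & $B$ \\
    $\gs$ & $u_0$ & $\hs$ & $v_0$ \\
    $g_c$ & $u_i$ with $i \equiv c$ & $h_c$ & $v_j$ with $j \equiv c$ \\
    $k_c$ & $1$, $u_{N+1}$, and $u_i$ with $i \equiv c$ & $k'_c$ & $B$, $v_{N+1}$, and $v_j$ with $j \equiv c$ \\
    $t_c$ & \multicolumn{3}{@{}l}{$w_{i,i}$ with $i \equiv c$} \\
    $m_q^{c,c'}$ & \multicolumn{3}{@{}l}{$w_{i,j}$ with $(i,j) \equiv (c,c')$ and $q$ not derivable at $(i,j)$} \\
    $\ell^{c,c'}$ & \multicolumn{3}{@{}l}{$1$, $B$, all $w_{-1,j}$, all $w_{i,-1}$, and $w_{i,j}$ with
                    $(i,j) \not\equiv (c,c')$}
  \end{tabular}
  \end{center}
  We have $u_i + 1 = u_{i+1}$, $v_j + B = v_{j+1}$, $w_{i,j} + 1 = w_{i-1,j}$ and $w_{i,j} + B = w_{i,j-1}$. The
  hypotheses that do not mention $b$ follow. For \eqref{h:step} we also use $w_{N,N} \in m_r^{N,N}$. For \eqref{h:rule},
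  a cell that has received the full shift either has an index $-1$ or lacks one of the premises, and all other sums lie
  in $\ell^{c,c'}$.

  In a hypothesis that mentions $b$, the left-hand side has one central factor $t$, $m$ or $\ell$. The factors before it
  contribute some $\alpha$, and those after it some $B\alpha'$, with $0 \le \alpha,\alpha' < B$. If the central factor
  contributes $0$, $1$ or $B$, the total is less than $Z$. If it contributes $w_{i,j}$, the total is $Z$ only when
  $\alpha = u_i$ and $B\alpha' = v_j$. In \eqref{h:start} this forces $i = j = 0$, where $q_0$ is derivable. In
  \eqref{h:slack} it forces $i,j \ge 0$ and $(i,j) \equiv (c,c')$, so $w_{i,j} \notin \ell^{c,c'}$. In \eqref{h:left},
  \eqref{h:right} and \eqref{h:colour} it gives $i$ two different colours. So all hypotheses hold. The conclusion fails,
  since $u_0 + w_{0,0} + v_0 = Z$.

  It remains to pad these sets. For $0 \in Y \subseteq \nat$ and a \emph{level} $1 \le s \le 5$, put
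  $$Y^{(s)} \defs \{6i \mid i \in Y\} \cup \{i \in \nat \mid 1 \le i \bmod 6 \le s\}.$$
  Then $Y^{(s)} \oplus Y'^{(s')}$ is $(Y \oplus Y')^{(s+s')}$ if $s + s' \le 5$, and is $\nat$ otherwise. Indeed, a
  positive $i \equiv \rho \pmod 6$ with $1 \le \rho \le \min(6,s+s')$ splits as $(i - \rho') + \rho'$, where
  $\rho' = \max(0,\rho - s)$. If $s + s' \le 5$, no other non-zero residue arises, and residue $0$ arises only from two
  multiples of $6$. A union of padded sets is the padded union, at the greatest of their levels.

  Give $b$ level $5$, the variables $k$, $k'$ and $\ell$ level $2$, and all others level $1$. In each hypothesis the
  level on the left is at most that on the right, which is at most $5$. So the hypotheses still hold, and the conclusion
  fails at $6Z$. Any product of six or more padded generators is $\nat$, so there are at most $(\nu+1)^5 + 1$ products.
  Their unions are closed under union and sumset. They are closed under star too, since each union other than
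  $\emptyset$ and $\{0\}$ contains $1$ and so has star $\nat$. \qed
\end{proof}

We finally weaken the requirement that choice be preserved, and ask only for its order, that is, for refinement. For
languages the problem then has a simple answer.

\begin{theorem}[Embedding without Choice] \label{thm:order}
  Let $A$ be a finite KA with $0 \ne 1$, and let $|E| \ge 2$. There is a map from $A$ to $\Lang(E)$ that preserves $0$,
  $1$, composition and star, and that preserves and reflects $\le$, if, and only if, $1 \le a$ for every non-zero
  $a \in A$. The languages can then be chosen regular.
\end{theorem}
\begin{proof}
  A non-empty language without $\varepsilon$ has infinitely many distinct powers, as the lengths of their shortest words
  show. So the condition is necessary.

  Conversely, the condition makes $A' \defs A \setminus \{0\}$ a monoid. For an upward closed set $U \subseteq A'$ and
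  $a \in A'$, let $U{\cdot}a \defs \{y \in A' \mid ay \in U\}$. This set is upward closed, and it contains $U$ because
  $y \le ay$. The action preserves intersections, and satisfies $U{\cdot}1 = U$ and
  $(U{\cdot}a){\cdot}a' = U{\cdot}(aa')$. On the upward closed sets, define
  $$\theta(a) \defs \{(U,V) \mid U \subseteq V \subseteq U{\cdot}a\}.$$
  Then $\theta(1) = \id$, and $\theta(a) \semi \theta(a') \subseteq \theta(aa')$ by monotonicity of the action. If
  $(U,W) \in \theta(aa')$, put $V \defs W \cap (U{\cdot}a)$. We have $(U,V) \in \theta(a)$, and
  $V \subseteq W \subseteq (W{\cdot}a') \cap (U{\cdot}(aa')) = V{\cdot}a'$. So $\theta$ preserves composition. It is
  monotone, since the sets are upward closed. If $\theta(a) \subseteq \theta(a')$, take $U \defs \{y \mid a \le y\}$.
  Then $1 \in U{\cdot}a \subseteq U{\cdot}a'$, so $a \le a'$.

  Number the upward closed sets along a linear extension of inclusion, and put $\theta(0) \defs \emptyset$. Now $\theta$
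  takes values in some $\Tri_n$. It preserves star, because on both sides the star of a non-zero element equals all its
  sufficiently large powers. Theorem~\ref{thm:tri} completes the proof. \qed
\end{proof}

\noindent Every algebra $A(M,p)$ satisfies this condition. Its order, constants, composition and star can thus always be
represented by languages. Only the representation of choice as union depends on whether $M$ halts.

\section{Conclusion}
\label{sec:concl}
We have shown that it is undecidable whether a Kleene algebra of relations on a finite set can be represented by
languages, or by reactive contracts over a fixed finite state space and a fixed finite set of at least two events. The
theorem that Kleene UTP theories are weak Kleene algebras~\cite{Source,Journal} therefore cannot be extended, by finitely
many Horn laws, to a complete account of the Horn laws of these contracts. This limits completeness only, and does not
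affect the soundness of the verification strategy built on that theorem. Our proofs have not been mechanised.

The closest earlier work concerns representation by relations. Hirsch and Hodkinson~\cite{HH01} proved it undecidable for
finite relation algebras, and the idea of forcing a representation to contain a grid comes from their proof. Hirsch and
Jackson~\cite{HJ12}, Neuzerling~\cite{Neuzerling}, and Hirsch, Jackson and \v{S}emrl~\cite{HJS} obtained undecidability
in smaller signatures, which retain operations outside Kleene algebra, such as intersection or complement. For union and
composition, Andr\'eka showed that the representable algebras are not finitely axiomatisable; see~\cite{AM11}. In those
works the question is whether a relational representation exists. In Theorem~\ref{thm:main} a finite one is part of the
input, and the obstruction comes from traces alone.

Conditional reasoning in the standard models is already known to be hard. Hardin and Kozen~\cite{HK03} showed that the
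Horn theory of relational Kleene algebras is $\Pi^1_1$-complete. Kunc~\cite{Kunc} encoded computations in language
equations, and Je\.z and Okhotin~\cite{JO09,JO14} did so over the natural numbers, where they also used residue classes
as separate tracks. Those equations contain fixed languages as constants, and their solutions need not generate a finite
algebra. An embedding problem offers no such constants and requires a finite algebra, which is why we need the padding
and the slack variables. Our grid programs are a form of the usual tableau of a machine, and their use on nested
intervals resembles trellis automata~\cite{Okhotin04}.

The map $\theta$ in Theorem~\ref{thm:order} is an acyclic variant of Zarecki\u{\i}'s representation of ordered
semigroups~\cite{Zaretskii}. The theorem is close to Straubing's result~\cite{Straubing} that the finite
$\mathcal{J}$-trivial monoids are the divisors of monoids of reflexive triangular relations. We include it to locate the
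source of undecidability.

Two cases are left open. We do not know whether Theorem~\ref{thm:main} holds for a single event when a relational
representation is supplied with the input. We also do not know whether the problem without choice remains decidable for
contracts over a finite state space with more than one state.

\end{document}
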